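# The Number of Fixed Points in Quadratic Dynamic Programming with Random Returns

Claude

*Autonomous unpublished manuscript*

#### Abstract

When a concave quadratic return is singular, the Bellman operator may have several concave quadratic fixed points. We study how large their number can be when it is finite. There are $n\ge2$ state variables, and in each period the return is drawn independently from $s$ concave quadratic forms and observed before the decision. We prove that the largest finite number of fixed points lies between $(c_1\rho)^{\lfloor n^2/4\rfloor}$ and $(c_2\rho)^{\lfloor n^2/4\rfloor}$, where $\rho=\sqrt s+s/n$ and $c_1,c_2>0$ are absolute constants. For two returns it is already $2^{\Theta(n^2)}$ and, in a suitable dimension, the fixed points can form any prescribed finite lattice. If the return is deterministic, or all returns are strictly concave in the decision, the largest finite number is $2^n$.

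**Keywords**: dynamic programming, Bellman operator, Riccati equation, singular quadratic form, real Schubert calculus.

## 1 Introduction

We consider the infinite horizon problem

$$v(x_0)=\sup\ \mathbb E\sum_{t=0}^{+\infty}q_{\omega_t}(x_t,x_{t+1})\beta^t,\qquad x_t\in\Re^n,\ x_0\text{ given},\tag{1}$$

where $\beta\in(0,1)$. The shocks $\omega_t$ are independent and take the values $1,\dots,s$ with positive probabilities $p_1,\dots,p_s$. The vector $x_{t+1}$ is chosen after $\omega_t$ is observed. Each return is a concave quadratic form $q_\omega(x,y)=(x,y)'Q_\omega(x,y)$, with

$$Q_\omega=\begin{bmatrix}A_\omega&B_\omega\\B_\omega'&C_\omega\end{bmatrix}$$

possibly singular. On concave quadratic functions $x'Hx$ the Bellman operator is

$$TH=\sum_{\omega=1}^s p_\omega\left[A_\omega-B_\omega(C_\omega+\beta H)^+B_\omega'\right].\tag{2}$$

The case $s=1$ is studied by MONTRUCCHIO AND UBERTI [13]. They show that the null space of every fixed point has an invariance property with respect to the null space of $Q$. They also show that the value function is the only fixed point whose null space is the largest such subspace. Among their opening questions is how many fixed points $T$ can have.

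For $s=1$ this question belongs to the theory of the algebraic Riccati equation. Under regularity assumptions its semidefinite solutions are parametrized by invariant subspaces of a single matrix (KUČERA [11], WIMMER [19]), and singular equations can be reduced in order (NTOGRAMATZIDIS AND FERRANTE [15]). A matrix of order $n$ with finitely many invariant subspaces has at most $2^n$ of them.

The approach of [13] rests on monotonicity, convexity and null spaces, all of which remain available for $s>1$. Indeed we shall see that a fixed point of (2) is still determined by its null space. Three questions measure how much of the deterministic picture survives.

1. What is the largest finite number of fixed points, as a function of $n$ and $s$?
2. Does a bound exponential in $n$, or any restriction on the lattice of fixed points, hold when there are only two returns?
3. Which assumptions restore the bound $2^n$?

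The work known to us on stochastic Riccati equations concerns distinguished solutions (minimal, maximal or stabilizing) and conditions for uniqueness; see COSTA ET ALII [5], DAMM [6] and DU ET ALII [7]. We know of no earlier estimate for the first question, apart from the lower bound $2^n$ given by diagonal examples.

Our examples turn the real solutions of Schubert problems into null spaces of fixed points. Schubert calculus has been used in control theory for a different problem, pole placement, since BROCKETT AND BYRNES [4]. The matching upper bound comes from counting the critical points of a sum of log-determinants.

Section 2 answers the first two questions, in Theorems 1 and 2. Section 3 deals with the third. All proofs are in Section 4.

## 2 Results

### 2.1 Notation

As in [13], $Sym_-(n)$ is the cone of symmetric negative semidefinite matrices of order $n$, with the usual partial order. The symbols $H'$, $H^+$ and $\mathcal N(H)$ denote the transpose, the pseudoinverse and the null space. A *fixed point* of $T$ always means one in $Sym_-(n)$.

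A subspace $M\subset\Re^n$ is *viable* if, for every $x\in M$ and every $\omega$, some $y\in M$ satisfies $(x,y)\in\mathcal N(Q_\omega)$. A sum of viable subspaces is viable, so there is a largest one, $N_Q$. For $s=1$ these are the subspaces considered in [13].

Fix any $\beta\in(0,1)$. Among the problems (1) with $n$ state variables and $s$ returns, consider those with finitely many fixed points. We write $F(n,s)$ for the supremum of the number of fixed points over these problems. Finally,

$$\nu=\lfloor n^2/4\rfloor,\qquad \rho=\sqrt s+\frac sn .$$

### 2.2 Main results

**Theorem 1** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge2$ and $s\ge1$,*

$$(c_1\rho)^{\nu}\le F(n,s)\le(c_2\rho)^{\nu}.$$

Thus $F(n,s)^{1/\nu}$ has order $\sqrt s$ for $s\le n^2$ and order $s/n$ for $s\ge n^2$. In a fixed dimension, $F(n,s)$ has exact order $s^{\lfloor n^2/4\rfloor}$. Each fixed point attracts the iteration $H_{m+1}=TH_m$ from every $H_0\in Sym_-(n)$ with the same null space (Lemma 5).

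A planar version of the scalar example in [13] shows the mechanism. Take pairwise independent vectors $a_1,\dots,a_s\in\Re^2$, $s\ge2$, equal probabilities, and

$$q_\omega(x,y)=-\left(a_\omega'(x-cy)\right)^2,\qquad 0<sc^2<\beta .$$

Let $H$ have rank one. Unless $\mathcal N(H)=a_\omega^\perp$, the shock $\omega$ lets the state move into $\mathcal N(H)$ without loss. Hence the fixed points of rank one are the $s$ matrices $-(1/s-c^2/\beta)a_\omega a_\omega'$. There is also $H=0$, and there is exactly one negative definite fixed point (use Lemma 5 with $X=a_1a_1'+a_2a_2'$). The total is $s+2$.

For bounded $s$ the lower bound of Theorem 1 gives no information. The next theorem covers that range.

**Theorem 2** *Consider problems with two equally likely returns.*

- **i)** *For every $n\ge72$ there is such a problem in dimension $n$ whose number of fixed points is finite and at least $(3/e)^{3\lfloor n/72\rfloor^2}$. Consequently $F(n,2)=2^{\Theta(n^2)}$.*
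- **ii)** *Every finite lattice is order isomorphic to the set of all fixed points of such a problem, in a suitable dimension.*

Together the two theorems give $\log F(n,s)=\Theta(n^2\log s)$, uniformly for $n,s\ge2$.

## 3 Deterministic or strictly concave returns

Exceeding $2^n$ requires both randomness and a singular block $C_\omega$.

**Proposition 3** *Suppose that $s=1$, or that every $C_\omega$ is negative definite. If $T$ has finitely many fixed points, it has at most $2^n$. The bound is attained with $s=1$ and $C_1$ negative definite.*

For $s=1$ this is essentially the classical result recalled in the introduction. We state it for comparison and prove both cases at once.

## 4 Proofs

We first describe the null spaces of fixed points. We then collect the algebraic facts needed to produce them and to count them.

### 4.1 Dynamic programming

It is convenient to change signs. Write the *losses* as

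$$\ell_\omega(x,y)=-q_\omega(x,y)=|U_\omega x-W_\omega y|^2,$$

where $U_\omega$ and $W_\omega$ are $2n\times n$ matrices. Then $M$ is viable if and only if $U_\omega M\subset W_\omega M$ for all $\omega$.

We identify a symmetric matrix $X$ with the form $X(x)=x'Xx$. For $X\ge0$ put $RX=-T(-X)$, that is,

$$RX(x)=\sum_\omega p_\omega\min_y\left[\ell_\omega(x,y)+\beta X(y)\right].$$

The operator $R$ is monotone and concave, and $0\le RX\le\sum p_\omega U_\omega'U_\omega$. The pseudoinverse is continuous on matrices of a given rank. Hence $RX_i\to RX$ whenever $X_i\to X$ and

$$\dim\left(\mathcal N(W_\omega)\cap\mathcal N(X_i)\right)=\dim\left(\mathcal N(W_\omega)\cap\mathcal N(X)\right)\quad\text{for all }\omega\text{ and all large }i.\tag{3}$$

On $N_Q$ we also define the quadratic forms

$$\phi_\omega X(x)=\min\{X(y):y\in N_Q,\ \ell_\omega(x,y)=0\},\qquad \Phi X=\beta\sum_\omega p_\omega\phi_\omega X .$$

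If $M$ is viable and $X$ vanishes on $M$, then so do $RX$ and $\Phi X$. We call a subspace *admissible* if it is the null space of a fixed point.

**Lemma 4** *Let $RX=X$ and $M=\mathcal N(X)$. Then $M$ is viable, $R(\lambda X)>\lambda X$ outside $M$ for $0<\lambda<1$, and $\Phi X>X$ on $N_Q\setminus M$.*

**Proof.** If $x\in M$, the minimizers in $RX(x)$ have zero loss and lie in $M$. So $M$ is viable.

Let $x\notin M$. For arbitrary vectors $y_\omega$,

$$\sum p_\omega\left[\ell_\omega(x,y_\omega)+\beta X(y_\omega)\right]\ge X(x).\tag{4}$$

If all the losses $\ell_\omega(x,y_\omega)$ vanish, (4) is strict. Indeed, equality would make each $y_\omega$ a minimizer. The gradient of $\ell_\omega$ vanishes at its zeros, so the first order condition would give $Xy_\omega=0$, and then $X(x)=0$. This proves the claim on $\Phi$.

Now let $y_\omega$ be the minimizers in $R(\lambda X)(x)$. This number equals $\lambda$ times the left side of (4), plus $(1-\lambda)\sum p_\omega\ell_\omega(x,y_\omega)$. Either the last sum is positive or (4) is strict. ∎

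Part i) of the next lemma extends the uniqueness statement of [13]. Its proof is the usual scaling argument for concave monotone maps.

**Lemma 5**

- **i)** *Fixed points $X,Y$ of $R$ satisfy $Y\le X$ if and only if $\mathcal N(X)\subset\mathcal N(Y)$. Thus a fixed point $X$ is determined by its null space. Moreover $R^mX_0\to X$ whenever $X_0\ge0$ and $\mathcal N(X_0)=\mathcal N(X)$.*
- **ii)** *For a viable subspace $M$ the following are equivalent:*
  - *(a) $M$ is admissible;*
  - *(b) some $X\ge0$ with null space $M$ satisfies $RX\ge X$;*
  - *(c) some $X\ge0$ with null space $M$ satisfies $\Phi X>X$ on $N_Q\setminus M$.*

**Proof.** i) Suppose $\mathcal N(X)\subset\mathcal N(Y)$, and let $\lambda\in(0,1]$ be maximal with $\lambda Y\le X$. If $\lambda<1$, Lemma 4 gives $X\ge R(\lambda Y)\ge(\lambda+\varepsilon)Y$ for some $\varepsilon>0$, a contradiction. The converse is clear.

Given $X_0$, choose $\lambda\in(0,1)$ with $\lambda X\le X_0\le X/\lambda$. By concavity the iterates of $\lambda X$ increase and those of $X/\lambda$ decrease. They all have the null space of $X$, and so do their limits. By (3) both limits are fixed points, so both equal $X$.

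ii) Lemma 4 shows that (a) implies (c). Under (b) the iterates of $X$ increase, are bounded, and vanish exactly on $M$. By (3) their limit is a fixed point, which gives (a).

Assume (c). The iterates $R^m0$ increase and vanish on $N_Q$, and their null spaces are eventually constant. Their limit $P$ is therefore a fixed point. Its null space is viable, so it equals $N_Q$. Put

$$\Psi_\varepsilon=\varepsilon^{-1}\left[R(P/2+\varepsilon X)-R(P/2)\right].$$

These forms are nonnegative and vanish on $M$. By concavity they increase as $\varepsilon\downarrow0$. For $x\in N_Q$,

$$\Psi_\varepsilon(x)=\sum p_\omega\min_y\left[\varepsilon^{-1}\left(\ell_\omega(x,y)+\beta P(y)/2\right)+\beta X(y)\right]\longrightarrow\Phi X(x),$$

since a penalized least squares value tends to the constrained one. Hence $\Psi_{\varepsilon_0}-X$ is positive definite on $N_Q/M$ for some $\varepsilon_0$. For $\varepsilon\le\varepsilon_0$,

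$$R(P/2+\varepsilon X)-(P/2+\varepsilon X)\ge\left[R(P/2)-P/2\right]+\varepsilon(\Psi_{\varepsilon_0}-X).$$

By Lemma 4 the bracket is nonnegative with null space $N_Q$. By compactness of the unit sphere of $\Re^n/M$, the right side is positive definite on that space for small $\varepsilon$. So $P/2+\varepsilon X$ satisfies (b). ∎

Counting fixed points thus means counting admissible subspaces.

The function $F$ is nondecreasing in $s$, because a return may be repeated. It is nondecreasing in $n$, because adding $x_{n+1}^2$ to every loss replaces each fixed point $X$ by $X+x_{n+1}^2$ and creates no others.

**Lemma 6** *Given a problem with $s\ge2$ returns on $\Re^n$, there is one with two equally likely returns on $(\Re^n)^s$ whose admissible subspaces are exactly the products $M^s$, with $M$ admissible for the given problem.*

**Proof.** Write $x=(x_1,\dots,x_s)$ and $y=(y_1,\dots,y_s)$. Take the losses

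$$\tilde\ell_1=\sum_{i<s}\left|\sqrt{2/\beta}\,x_{i+1}-y_i\right|^2,\qquad \tilde\ell_2=\sum_{i\le s}\ell_i\left(\sqrt{2p_i}\,x_1,y_i\right).$$

The product $M^s$ is viable if and only if $M$ is. Let $M_1,\dots,M_s$ be the projections of any viable subspace of the new problem. The first loss gives $M_1\supset\dots\supset M_s$, and the second then shows that $M_1$ is viable. Hence the largest viable subspace is $(N_Q)^s$.

For a separable form $\tilde X=\sum X_i(x_i)$ we obtain

$$\tilde\Phi\tilde X(x)=\beta\sum_{i\le s}p_i\phi_iX_i(x_1)+\sum_{i<s}X_i(x_{i+1}).\tag{5}$$

If $X$ satisfies (c) for $M$, take $X_i=\theta^{i-1}X$ with $\theta<1$ close to $1$. By (5), $\tilde X$ satisfies (c) for $M^s$.

Conversely, let $\tilde X$ be a fixed point. In its Bellman equation the second loss contributes a form in $x_1$, and the first a form in $x_2,\dots,x_s$. If $x_1,\dots,x_i$ each split off from $\tilde X$, with $0\le i<s$, then $x_2,\dots,x_{i+1}$ each split off from the latter form. By induction $\tilde X=\sum X_i(x_i)$, with

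$$X_{i+1}(x)=\tfrac12\min_y\left[\left|\sqrt{2/\beta}\,x-y\right|^2+\beta X_i(y)\right].$$

All the $X_i$ therefore have the same null space $M$, which is viable. Lemma 4 and (5) give $X_{i+1}\le X_i$ on $N_Q$, and

$$X_1<\beta\sum p_i\phi_iX_i\le\Phi X_1\quad\text{on }N_Q\setminus M.$$

So $M$ is admissible. ∎

### 4.2 Schubert calculus

Let $n=d+r$, let $k$ divide both $d$ and $r$, and put $u=dr/k^2$. For a subspace $K$ of dimension $r$, let $\Omega(K)$ be the Schubert variety of the $d$-dimensional subspaces $M$ with $\dim(M\cap K)\ge k$. Its Young diagram is the $k\times k$ square.

Write $\sigma_\lambda$ for the Schur function of a diagram $\lambda$, and $\sigma$ for that of this square. Let $D$ be the coefficient in $\sigma^u$ of the Schur function of the $d\times r$ rectangle. See FULTON [8] and MACDONALD [12] for the standard facts used below.

We need the following case of a theorem of MUKHIN, TARASOV AND VARCHENKO [14]; see also SOTTILE [17, Theorem 1.11].

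**Theorem 7** *Let $K_1,\dots,K_u$ be the $r$-dimensional subspaces osculating the rational normal curve in $\mathbb C^n$ at distinct real points. Then the varieties $\Omega(K_i)$ meet transversally, in $D$ points, and all these points are real.*

The next estimate uses the Cauchy–Schwarz inequality and the hook formula, as is customary for Littlewood–Richardson coefficients (compare PAK ET ALII [16]).

**Lemma 8** *We have $D\ge\left(dr/(ekn)\right)^{dr}$. If $d=r=3k$, we also have $D\ge(3/e)^{3k^2}$.*

**Proof.** Let $h$ be the product of the hook lengths of the square. Their mean is $k$, so $h\le k^{k^2}$. For $w=jk^2$ the Hall inner product satisfies $\langle\sigma^j,\sigma_{(1)}^w\rangle=w!/h^j$ and $\langle\sigma_{(1)}^w,\sigma_{(1)}^w\rangle=w!$. Hence the positive integer $\langle\sigma^j,\sigma^j\rangle$ is at least

$$w!/h^{2j}\ge(j/e)^{jk^2}.\tag{6}$$

Cut the rectangle into $u$ squares of side $k$ and group them by antidiagonals. Let $\lambda^i$ be the union of the first $i$ antidiagonals, and let the $i$-th contain $j_i$ squares. These squares share no row or column, so $\sigma_{\lambda^i/\lambda^{i-1}}=\sigma^{j_i}$. Thus $\sigma_{\lambda^i}$ occurs in $\sigma_{\lambda^{i-1}}\sigma^{j_i}$ with coefficient $\langle\sigma^{j_i},\sigma^{j_i}\rangle$. All Littlewood–Richardson coefficients are nonnegative, and so

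$$D\ge\prod_i\langle\sigma^{j_i},\sigma^{j_i}\rangle .$$

There are fewer than $n/k$ antidiagonals and $\sum j_i=u$. By convexity, $\sum j_i\log j_i\ge u\log(uk/n)$. With (6) this gives the first bound. For the second, keep only the factor with $j_i=3$. ∎

Given subspaces $K_\omega$ and $M$, write $k_\omega(M)=n-\dim(M+K_\omega)$. When $\dim M=d$, this equals $\dim(M\cap K_\omega)$.

**Lemma 9** *For every $t\ge u$ there are real $r$-dimensional subspaces $K_1,\dots,K_t$ such that:*

1. *any $u$ of the varieties $\Omega(K_\omega)$ meet transversally in $D$ points, all real;*
2. *every subspace $M$ of dimension $d+j$, with $0\le j<r$, satisfies*

$$\sum_\omega k_\omega(M)\left(k_\omega(M)+j\right)\le(d+j)(r-j).\tag{7}$$

**Proof.** By Theorem 7 and transversality, property 1 holds on a nonempty open set of real $t$-tuples.

For fixed $M$, the number $k_\omega$ is the dimension of the cokernel of $K_\omega\to\mathbb C^n/M$, a map from dimension $r$ to dimension $r-j$. Prescribing it is a condition of codimension $k_\omega(k_\omega+j)$ on $K_\omega$. The subspaces $M$ form a variety of dimension $(d+j)(r-j)$. So the tuples for which some $M$ violates (7) lie in a proper subvariety, which cannot contain an open set of real tuples. ∎

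Call the points in property 1 *vertices*. By (7), at a vertex exactly $u$ of the numbers $k_\omega$ equal $k$ and the others vanish. Hence there are exactly $\binom tuD$ vertices.

For $X\ge0$ put

$$X_\omega(x)=\min_{z\in K_\omega}X(x+z).$$

The next proof uses the scaling method for Brascamp–Lieb inequalities (BARTHE [1], BENNETT ET ALII [2]). The link between Schubert intersections and balanced metrics goes back to KLYACHKO [10].

**Lemma 10** *If $M$ is a vertex and $\theta<d/k$, some $X\ge0$ with null space $M$ satisfies $\sum_\omega X_\omega>\theta X$ outside $M$.*

**Proof.** Keep only the $u$ indices with $k_\omega=k$. Identify $M$ with $\Re^d$ and $\Re^n/M$ with $\Re^r$. Let the columns of the $r\times k$ matrix $E_\omega$ span the annihilator of $(M+K_\omega)/M$. Let the columns of the $d\times k$ matrix $L_\omega$ be an orthonormal basis of $M\cap K_\omega$.

The tangent space of $\Omega(K_\omega)$ at $M$ consists of the $r\times d$ matrices $Z$ with $E_\omega'ZL_\omega=0$. Transversality therefore says that the square matrix $\Lambda=[E_\omega\otimes L_\omega]_\omega$ is invertible. For $Y>0$ of order $r$, Fischer's determinant inequality applied to $\Lambda'(Y\otimes I_d)\Lambda$ gives

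$$(\det\Lambda)^2(\det Y)^d\le\prod_\omega\det(E_\omega'YE_\omega)^k .$$

Consequently, for $\eta>0$, the function

$$\sum_\omega\log\det(E_\omega'YE_\omega)-\frac dk\log\det Y+\eta\left(r\log\operatorname{tr}Y-\log\det Y\right)$$

tends to $+\infty$ at the boundary of $\{Y>0:\operatorname{tr}Y=1\}$. It is invariant under scaling of $Y$, so it has a minimum on $\{Y>0\}$. At the minimum,

$$\sum_\omega E_\omega(E_\omega'YE_\omega)^{-1}E_\omega'=\left(\frac dk+\eta\right)Y^{-1}-\frac{\eta r}{\operatorname{tr}Y}I\ \ge\ \left(\frac dk+\eta-\eta r\right)Y^{-1}.$$

For $X=Y^{-1}$, viewed as a form on $\Re^n$ with null space $M$, the terms on the left are the forms $X_\omega$. Take $\eta$ small. ∎

### 4.3 Critical points of log-determinants

The following lemma is the main tool for the upper bound. It computes degrees on a reductive group through the Weyl dimension formula, following KAZARNOVSKII [9] and BRION [3].

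**Lemma 11** *Let $S_1,\dots,S_s$ be matrices of order $m$ depending affinely on $Z\in\mathbb C^\delta$, and let $\gamma\in\mathbb C^\delta$. Consider the system*

$$\sum_\omega\operatorname{tr}\left(S_\omega^{-1}\,\partial S_\omega/\partial Z_i\right)=\gamma_i,\qquad i=1,\dots,\delta.\tag{8}$$

*For every $z>0$, the number of its solutions with invertible Jacobian is at most*

$$z^{-\delta}\exp\left(c_0s\,(mz+m^2z^2)\right),$$

*where $c_0$ is an absolute constant.*

**Proof.** We may assume that $Z\mapsto S=(S_1,\dots,S_s)$ is injective, since otherwise the Jacobian is always singular.

Let $b=sm^2$, and let $\Gamma\subset\mathbb P^b\times\mathbb P^b$ be the closure of $\{(S,S^{-1}):S\in GL_m(\mathbb C)^s\}$. It is irreducible of dimension $b$. Let $\mu_a$ be its intersection number with $b-a$ hyperplanes of the first factor and $a$ of the second. The image of $Z\mapsto S$ is defined by $b-\delta$ affine equations in $S$, and (8) consists of $\delta$ affine equations in $S^{-1}$. The solutions to be counted are isolated points of this intersection, so there are at most $\mu_\delta$ of them [8, Chapter 12].

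By VAN DER WAERDEN [18], the leading form of the bigraded Hilbert polynomial of $\Gamma$ is

$$\sum_a\mu_a\frac{\xi^{b-a}\eta^a}{(b-a)!\,a!}.$$

A polynomial of degree at most $\xi$ in $S$ and at most $\eta$ in $S^{-1}$ is a sum of matrix coefficients of irreducible representations $V_\lambda$ of $GL_m(\mathbb C)^s$. These representations occur in tensor products of at most $\xi$ copies of $\mathbb C^{sm}$ and at most $\eta$ copies of its dual. Hence $|\lambda_+|\le\xi$ and $|\lambda_-|\le\eta$, where $|\lambda_\pm|$ are the sums of the positive and of the negative parts of the entries of $\lambda$. The Hilbert function is at most the sum of $(\dim V_\lambda)^2$ over these highest weights.

Let $\Delta$ be the Vandermonde determinant in $m$ variables. We apply Weyl's formula and pass to the limit along rays, obtaining for all $\xi,\eta>0$

$$\sum_a\mu_a\frac{\xi^{b-a}\eta^a}{(b-a)!\,a!}\le\int_{|\lambda_+|\le\xi,\ |\lambda_-|\le\eta}\ \prod_{\omega=1}^s\frac{\Delta(\lambda^\omega)^2}{m!\prod_{j<m}(j!)^2}\,d\lambda ,$$

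where $\lambda=(\lambda^1,\dots,\lambda^s)$ ranges over $(\Re^m)^s$.

Integrate both sides against $z^{-1}e^{-\xi-\eta/z}\,d\xi\,d\eta$. The left side becomes $\sum\mu_az^a$. On the right, each coordinate $x$ of $\lambda$ receives the weight $e^{-x}$ for $x>0$ and $e^{x/z}$ for $x<0$, and the integral factors over $\omega$.

The Laguerre polynomials $P_j(x)=\sum_a\binom ja(-x)^a/a!$ are orthonormal for $e^{-x}$ on $x>0$, and their leading coefficients are $\pm1/j!$. Andréief's identity therefore gives

$$\sum_a\mu_az^a\le\det(I+\mathcal K)^s,\qquad \mathcal K_{ij}=z\int_0^\infty P_i(-zx)P_j(-zx)e^{-x}dx,\quad 0\le i,j<m.\tag{9}$$

It remains to estimate this determinant. Put $\tau=mz$. We have $\mathcal K=\mathcal L^*\mathcal L$, where $\mathcal L:\Re^m\to L^2((0,\infty),e^{-x}dx)$ sends the $j$-th basis vector to $\sqrt z\,P_j(-zx)$. Separating the powers $x^a$ writes $\mathcal L$ as a sum of maps of rank at most one. The $a$-th has norm

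$$z^{a+1/2}\binom{2a}a^{1/2}\Big(\sum_{j<m}\binom ja^2\Big)^{1/2}\le\sqrt\tau\,\frac{(2\tau)^a}{a!}.$$

So the $(a+1)$-th singular value of $\mathcal L$ is at most $\sqrt\tau\sum_{i\ge a}(2\tau)^i/i!\le\sqrt\tau\,2^{-a}e^{4\tau}$. Thus

$$\log\det(I+\mathcal K)\le\sum_{a\ge0}\log\left(1+\tau e^{8\tau}4^{-a}\right).$$

For $\tau\le1$ the sum is at most $\frac43e^8\tau$. For $\tau\ge1$, the terms with $a<7\tau$ are each at most $10\tau$, and the others add up to at most $4/3$. In both cases the sum is at most $c_0(\tau+\tau^2)$, and (9) yields the bound on $\mu_\delta$. ∎

### 4.4 Proofs of theorems

**Lemma 12** *With the notation of Section 4.2, assume either*

- *(A) $k=1$, $d\ge r\ge1$ and $t\ge dr$; or*
- *(B) $d=r=mk$ and $t=m^2$, with $m\ge3$.*

*Then there is a problem with $t+3$ returns on $\Re^{d+r}$ whose proper nonzero admissible subspaces are exactly the $\binom tuD$ vertices.*

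**Proof.** Choose a linear map $W:\Re^n\to\Re^d$ that is injective on every vertex. Since $\dim\mathcal N(W)=r\le d$, we can choose $U:\Re^n\to\Re^d$ injective on $\mathcal N(W)$. Let $J$ be the nilpotent Jordan block of order $d$. Take, with equal probabilities, the losses

$$|Ux-Wy|^2,\quad|JWx-Wy|^2,\quad|J'Wx-Wy|^2,\quad\operatorname{dist}(y-\kappa x,K_\omega)^2\ \ (\omega=1,\dots,t).$$

The number $\kappa$ is determined by

$$\frac{\beta\kappa^2}{t+3}=\frac1\theta,\qquad\theta=\frac dk-\frac1{2r}.$$

The first three losses exclude the small subspaces. If $M$ is viable, $WM$ is invariant under $J$ and $J'$, so it is $\{0\}$ or $\Re^d$. In the first case $UM=\{0\}$ as well, and $M=\{0\}$. Conversely, every $M$ with $WM=\Re^d$ is viable. In particular $N_Q=\Re^n$.

If $WM=\Re^d$ and $X$ vanishes on $M$, the first three losses contribute nothing to $\Phi X$, so

$$\Phi X=\theta^{-1}\sum_\omega X_\omega .$$

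By Lemmas 5 and 10, every vertex is admissible.

Now let $M$ be admissible, proper and nonzero. Then $\dim M=d+j$ with $0\le j<r$, and some $X$ with null space $M$ satisfies $\sum X_\omega>\theta X$ outside $M$. Use $X$ as the inner product of $\Re^n/M$. Then $X_\omega$ is the form of an orthogonal projection of rank $k_\omega=k_\omega(M)$. Taking traces gives $\sum k_\omega>\theta(r-j)$. Since $d/k$ is an integer,

$$\sum k_\omega\ge\frac dk(r-j).\tag{10}$$

In case (A), (7) and (10) give $(1+j)d\le d+j$. As $j<r\le d$, this forces $j=0$. Then $\sum k_\omega^2\le dr\le\sum k_\omega$, so exactly $dr$ of the $k_\omega$ equal $1$. Thus $M$ is a vertex.

In case (B), (10) and the Cauchy–Schwarz inequality give $\sum k_\omega^2\ge(d-j)^2$. Hence (7) implies $d-j+jm\le d+j$, and $j=0$ because $m\ge3$. Equality now holds in the Cauchy–Schwarz inequality and in (10), so every $k_\omega$ equals $k$. Again $M$ is a vertex. ∎

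For the upper bound we need a rigidity property. For a $d$-dimensional subspace $M$ put

$$g(M)=\sum_\omega\left[2d-\dim(U_\omega M+W_\omega M)\right].$$

**Lemma 13** *If there are finitely many fixed points, every admissible subspace of dimension $d$ is a strict local maximum of $g$ among the subspaces of dimension $d$.*

**Proof.** Let $X$ be a fixed point with null space $M$. Suppose that $M_i\to M$, $M_i\ne M$ and $g(M_i)\ge g(M)$. Rank is lower semicontinuous, so for large $i$ each term of $g$ has the same value at $M_i$ as at $M$. Since $M$ is viable,

$$\dim(U_\omega M_i+W_\omega M_i)=\dim W_\omega M\le\dim W_\omega M_i .$$

Hence $M_i$ is viable and $\dim W_\omega M_i=\dim W_\omega M$.

Choose forms $X_i\ge0$ with null spaces $M_i$ and $X_i\to X/2$. Condition (3) holds, so $RX_i-X_i\to R(X/2)-X/2$. By Lemma 4 the limit has $n-d$ positive eigenvalues. The matrix $RX_i-X_i$ annihilates $M_i$, so it is positive semidefinite for large $i$. By Lemma 5 these infinitely many $M_i$ are admissible, a contradiction. ∎

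**Proof of Theorem 1.** *Lower bound.* We shall use $n^2\le9\nu/2$.

If $s\ge n^2$, apply case (A) of Lemma 12 with $d=\lceil n/2\rceil$, $r=\lfloor n/2\rfloor$ and $t=s-3\ge s/4\ge\nu$. By Lemma 8,

$$F(n,s)\ge\binom t\nu D\ge\left(\frac t\nu\right)^\nu\left(\frac\nu{en}\right)^\nu\ge\left(\frac s{4en}\right)^\nu\ge\left(\frac\rho{8e}\right)^\nu .$$

If $144\le s<n^2$, put $k=\lceil n/\sqrt s\,\rceil$, $m=\lfloor n/(2k)\rfloor$ and $d=mk$. Then $m\ge3$ and $\sqrt s/8\le m\le\sqrt s/2$. Also $m^2+3\le s$, $2d\le n$, and

$$0\le\nu-d^2\le nk\le n^2/(2m).$$

Case (B), Lemma 8 and the monotonicity of $F$ give

$$F(n,s)\ge\left(\frac m{2e}\right)^{d^2}\ge\left(\frac m{2e}\right)^\nu e^{-n^2/2}.$$

Since $\rho\le2\sqrt s\le16m$, this is a bound of the required form.

In the remaining cases $\rho$ is bounded, and $F\ge1$ suffices.

*Upper bound.* Take a problem with finitely many fixed points. Fix $1\le d<n$ and put $\delta=d(n-d)\le\nu$. The admissible subspaces of dimension $d$ are finite in number, so they have a common complement. They therefore lie in one affine chart of the Grassmannian. The points of this chart are the column spaces of $n\times d$ matrices $E(Z)$ depending affinely on $Z\in\Re^\delta$.

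Put $G_\omega(Z)=[U_\omega E(Z),\,W_\omega E(Z)]$ and

$$f_\varepsilon(Z)=\prod_\omega\det\left(\varepsilon I_{2d}+G_\omega'G_\omega\right)=\sum_i\varepsilon^ih_i(Z).$$

The polynomials $h_i$ are nonnegative, and the least $i$ with $h_i(Z)>0$ is $g(Z)$.

By Lemma 13 we can surround the admissible points $Z_0$ by disjoint closed balls, with $g<g(Z_0)$ on the boundary of the ball centred at $Z_0$. On that boundary $\sum_{i<g(Z_0)}h_i$ has a positive minimum. So for $\varepsilon\le1$, $f_\varepsilon$ is at least a positive constant times $\varepsilon^{g(Z_0)-1}$ there, whereas $f_\varepsilon(Z_0)=O(\varepsilon^{g(Z_0)})$.

Fix $\varepsilon$ so small that, in each ball, $\psi=\log f_\varepsilon$ is smaller at the centre than anywhere on the boundary. By Sard's theorem $\nabla\psi$ has arbitrarily small regular values $\gamma$. For such a $\gamma$, the function $\psi(Z)-\gamma'Z$ has an interior minimum in each ball. Each ball thus contains a solution of $\nabla\psi=\gamma$ with invertible Jacobian.

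Now $f_\varepsilon=\prod\det S_\omega$, where

$$S_\omega=\begin{bmatrix}\varepsilon I_{2d}&G_\omega'\\-G_\omega&I_{2n}\end{bmatrix}$$

is affine in $Z$ and has order $m\le4n$. So $\nabla\psi=\gamma$ is a system of the form (8). Apply Lemma 11 with $z=1/\rho$. Since $smz\le4n^2$ and $sm^2z^2\le16n^2$, there are at most $\rho^\nu e^{20c_0n^2}$ balls. Summing over $d$ and allowing for $\{0\}$ and $\Re^n$,

$$F(n,s)\le2+(n-1)\rho^\nu e^{20c_0n^2}\le(c_2\rho)^\nu .\qquad∎$$

**Proof of Theorem 2.** i) Let $k=\lfloor n/72\rfloor$. Case (B) of Lemma 12 with $m=3$ gives a problem with $12$ returns in dimension $6k$. It has finitely many fixed points, and by Lemma 8 at least $(3/e)^{3k^2}$. Lemma 6 transfers them to a problem with two equally likely returns in dimension $72k$. We then add $n-72k$ coordinates as in Section 4.1. The upper estimate for $F(n,2)$ is part of Theorem 1.

ii) Let $L$ be a finite lattice. For $\lambda\in L$ put $I_\lambda=\{\mu\in L:\lambda\not\le\mu\}$. Ordered by inclusion, these sets form a copy of $L$. They include the empty set and are closed under unions.

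On $\Re^L$ take the following losses, with equal probabilities $p$. The first is $|y-\kappa\Theta x|^2$, where $\Theta=\operatorname{diag}(1,2,\dots,|L|)$ and $\beta p\kappa^2>1$. The others are

$$\Big(x_a-\sum_{b\in B}y_b\Big)^2,$$

one for each pair $a\in L$, $B\subset L$ such that every $I_\lambda$ containing $a$ meets $B$.

The first loss forces a viable subspace to be a coordinate subspace $\Re^I$. The others require $I$ to meet $B$ whenever $a\in I$. Every $I_\lambda$ satisfies these requirements.

If $I$ is not one of the $I_\lambda$, it is not a union of them. So some $a\in I$ belongs to no $I_\lambda$ contained in $I$. The pair $(a,L\setminus I)$ is then one of our pairs, and $I$ fails its requirement. The viable subspaces are thus exactly the $\Re^{I_\lambda}$.

Each is admissible, because $X=\sum_{a\notin I_\lambda}x_a^2$ satisfies $\Phi X\ge\beta p\kappa^2X$ on $N_Q$. Lemma 6 reduces the number of returns to two. By Lemma 5 i), the fixed points of $T$ are ordered as their null spaces. ∎

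**Proof of Proposition 3.** Put $K_\omega=N_Q\cap\mathcal N(W_\omega)$, and choose linear maps $\Gamma_\omega:N_Q\to N_Q$ with $W_\omega\Gamma_\omega=U_\omega$ on $N_Q$. For $x\in N_Q$, the moves of zero loss that stay in $N_Q$ form the set $\Gamma_\omega x+K_\omega$.

Every admissible $M$ contains every $K_\omega$. If $C_\omega$ is negative definite, then $K_\omega=\{0\}$. If $s=1$, the Bellman equation gives $M=\Gamma_1^{-1}(M+K_1)$. The codimension of $M$ in $N_Q$ is then at most that of $M+K_1$, so $K_1\subset M$.

It follows that the admissible subspaces are invariant under the $\Gamma_\omega$, and so is their intersection $M_0$. Below, a *submodule* is an invariant subspace between $M_0$ and $N_Q$. Every submodule $M$ is viable, and on forms vanishing on $M$ we have $\Phi X=\beta\sum p_\omega X\circ\Gamma_\omega$.

In a quotient of submodules, call $x$ *bounded* if

$$\sup_i\ \beta^i\,\mathbb E|\Gamma_{\omega_i}\cdots\Gamma_{\omega_1}x|^2<\infty .$$

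The bounded vectors form an invariant subspace.

We claim that a submodule $M$ is admissible if and only if $N_Q/M$ has no nonzero bounded vector. If (c) holds, then $\Phi^iX\ge\theta^iX$ for some $\theta>1$, and no such vector exists. If (c) fails, the convex cone $\{\Phi X-X:X>0\}$ of forms on $N_Q/M$ misses the positive definite cone. Separation gives a nonzero $\Sigma\ge0$ with $\beta\sum p_\omega\Gamma_\omega\Sigma\Gamma_\omega'\le\Sigma$. The vectors in the range of $\Sigma$ are then bounded. This proves the claim.

Fix a composition series $M_0=E_0\subset\dots\subset E_l=N_Q$, with $l\le n$. Attach to each admissible $M$ the set of indices $i$ with $M\cap E_i\ne M\cap E_{i-1}$. If there are more than $2^n$ admissible subspaces, two distinct ones $M_1,M_2$ have the same set.

Let $i$ be the first index at which $V_1=M_1\cap E_i$ and $V_2=M_2\cap E_i$ differ. Put $V_0=M_1\cap E_{i-1}=M_2\cap E_{i-1}$ and $V=V_1+V_2$. Both $V_1/V_0$ and $V_2/V_0$ are isomorphic to the simple module $S=E_i/E_{i-1}$, and $V/V_0\cong S\oplus S$. Since $V_2/V_0$ embeds in $N_Q/M_1$, the module $S$ has no nonzero bounded vector.

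There are infinitely many submodules $V^*\subset V$ with $V/V^*\cong S$. For each, choose a submodule $M^*$ maximal subject to $M^*\cap V=V^*$. Every larger submodule contains $V$. So every nonzero invariant subspace of $N_Q/M^*$ contains a copy of $S$, and the subspace of bounded vectors is zero. The $M^*$ are therefore admissible, and they are distinct. Hence more than $2^n$ fixed points means infinitely many.

Finally take $s=1$ and $q(x,y)=-\sum_i(x_i-\alpha_iy_i)^2$, with distinct $\alpha_i\in(0,\sqrt\beta)$. The viable subspaces are the $2^n$ coordinate subspaces. Each satisfies (c), with $X$ the sum of the squares of the remaining coordinates. ∎

## References

- [1] BARTHE F. On a reverse form of the Brascamp–Lieb inequality, *Inventiones Mathematicae*, 134, pp. 335–361, 1998.
- [2] BENNETT J., A. CARBERY, M. CHRIST, T. TAO. The Brascamp–Lieb inequalities: finiteness, structure and extremals, *Geometric and Functional Analysis*, 17, pp. 1343–1415, 2008.
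- [3] BRION M. Groupe de Picard et nombres caractéristiques des variétés sphériques, *Duke Mathematical Journal*, 58, pp. 397–424, 1989.
- [4] BROCKETT R. W., C. I. BYRNES. Multivariable Nyquist criteria, root loci, and pole placement: a geometric viewpoint, *IEEE Transactions on Automatic Control*, 26, pp. 271–284, 1981.
- [5] COSTA O. L. V., M. D. FRAGOSO, R. P. MARQUES. *Discrete-Time Markov Jump Linear Systems*, Springer, 2005.
- [6] DAMM T. *Rational Matrix Equations in Stochastic Control*, Springer, 2004.
- [7] DU K., Q. MENG, F. ZHANG. A Q-learning algorithm for discrete-time linear-quadratic control with random parameters of unknown distribution: convergence and stabilization, arXiv:2011.04970, 2020.
- [8] FULTON W. *Intersection Theory*, 2nd ed., Springer, 1998.
- [9] KAZARNOVSKII B. YA. Newton polyhedra and the Bezout formula for matrix-valued functions of finite-dimensional representations, *Functional Analysis and Its Applications*, 21, pp. 319–321, 1987.
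- [10] KLYACHKO A. A. Stable bundles, representation theory and Hermitian operators, *Selecta Mathematica*, 4, pp. 419–445, 1998.
- [11] KUČERA V. On nonnegative definite solutions to matrix quadratic equations, *Automatica*, 8, pp. 413–423, 1972.
- [12] MACDONALD I. G. *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press, 1995.
- [13] MONTRUCCHIO L., M. UBERTI. Quadratic Dynamic Programming, presented at the Workshop MDEF2000, Urbino, 2000.
- [14] MUKHIN E., V. TARASOV, A. VARCHENKO. Schubert calculus and representations of the general linear group, *Journal of the American Mathematical Society*, 22, pp. 909–940, 2009.
- [15] NTOGRAMATZIDIS L., A. FERRANTE. The discrete-time generalized algebraic Riccati equation: order reduction and solutions' structure, arXiv:1409.6409, 2014.
- [16] PAK I., G. PANOVA, D. YELIUSSIZOV. On the largest Kronecker and Littlewood–Richardson coefficients, *Journal of Combinatorial Theory, Series A*, 165, pp. 44–77, 2019.
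- [17] SOTTILE F. Frontiers of reality in Schubert calculus, *Bulletin of the American Mathematical Society*, 47, pp. 31–71, 2010; arXiv:0907.1847.
- [18] VAN DER WAERDEN B. L. On Hilbert's function, series of composition of ideals and a generalisation of the theorem of Bezout, *Proceedings of the Royal Academy of Amsterdam*, 31, pp. 749–770, 1928.
- [19] WIMMER H. K. The set of positive semidefinite solutions of the algebraic Riccati equation of discrete-time optimal control, *IEEE Transactions on Automatic Control*, 41, pp. 660–671, 1996.
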